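# A Logarithmic Law for Pseudo-Dominant Eigenvalues of the HDP-HMM on Generic Finite-State Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite hidden Markov models (HMMs) have been observed to report large eigenvalues that are absent from the system generating the data. We ask what the spectrum of such a model is, and whether more data remove these pseudo-dominant eigenvalues. For the hierarchical Dirichlet process HMM (HDP-HMM) with top-level concentration $\gamma$, we prove that the prior eigenvalues decay doubly exponentially: $\log\log(1/|\lambda_k|)\sim k/\gamma$. For the sticky HDP-HMM, the spectrum contains $[0,1]$ whatever the data. We then fit the HDP-HMM, with fixed hyperparameters, to $n$ observations of an HMM with $m\ge2$ states and at least three output symbols. For almost every such HMM the posterior recovers the whole spectrum, but its mean error is $(\log n)^{-1+o(1)}$. If the true parameter is drawn from any density, and $\varepsilon_n\to0$ more slowly than every power of $n$, the posterior probability of a spurious eigenvalue above $\varepsilon_n$ is asymptotic in probability to $2\gamma\log(1/\varepsilon_n)/(m\log n)$.

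## 1 INTRODUCTION

The slow behavior of a Markov chain is described by its leading eigenvalues. An eigenvalue $\lambda$ contributes to correlation functions a term that relaxes on the timescale

$$t_\lambda=-1/\log|\lambda|. \tag{1}$$

When a metastable system is seen only through a coarse-graining, these eigenvalues can be estimated by fitting an HMM (Noé et al., 2013). The number of hidden states is rarely known, which suggests using the HDP-HMM (Teh et al., 2006) or its sticky variant (Fox et al., 2011).

Wu (2014) found in simulations that both models produce "pseudo-dominant" eigenvalues. He attributed this to the fact that a sparse stationary distribution need not give a sparse spectrum. As a remedy he introduced the stick-breaking half-weighted model, for which he proved a geometric bound on the expected prior eigenvalues. The spectra of the two rejected models were not determined, nor was it decided whether their failure persists as the sample grows.

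The asymptotic theory known to us concerns other models. Spectra of large finite random Markov matrices are studied in (Bordenave et al., 2012). For overfitted finite HMMs, Gassiat and Rousseau (2014) obtain posterior rates for marginal densities, and describe the posterior of the parameters when two states are fitted to independent data. Van Havre et al. (2016) construct priors that empty the extra states, and Pham et al. (2026) relate errors in latent parameters to errors in the observed law. The closest nonparametric result is due to Ascolani (2026): for finite location mixtures, the Dirichlet process posterior recovers the mixing measure at nearly the rate $n^{-1/2}$. Results on emptying do not control eigenvalues, because a nearly empty state can still be long-lived.

Here we determine the spectral behavior of both infinite HMMs. Wu's explanation turns out to be right for the sticky model, in the strongest possible form. The ordinary HDP-HMM, however, has an extremely sparse prior spectrum. For almost every finite HMM with at least two states and three symbols, it is also spectrally consistent. Its defect is the speed of convergence, which is logarithmic, in contrast with the polynomial rate for Dirichlet process mixtures.

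Section 2 defines the models. Sections 3 and 4 treat the prior and the posterior, and Section 5 returns to Wu's example with observed states. Complete proofs are in the supplementary material after the references.

## 2 BACKGROUND

### 2.1 INFINITE HIDDEN MARKOV MODELS

Fix $\alpha,\gamma,\alpha_b>0$ and an observation space $\{1,\dots,K\}$. The HDP-HMM prior $\Pi$ generates the rows of the transition matrix $\mathbf A=[a_{ij}]$ and the observation matrix $\mathbf B=[b_i(k)]$ by

$$\boldsymbol\beta\sim\mathrm{GEM}(\gamma),\qquad \mathbf a_i\mid\boldsymbol\beta\overset{\rm iid}{\sim}\mathrm{DP}(\alpha,\boldsymbol\beta),\qquad \mathbf b_i\overset{\rm iid}{\sim}\mathrm{Dir}(\alpha_b,\dots,\alpha_b). \tag{2}$$

Here $\beta_j=V_j\prod_{i<j}(1-V_i)$ with independent $V_i\sim\mathrm{Beta}(1,\gamma)$, and $\mathbf B$ is independent of $(\boldsymbol\beta,\mathbf A)$. The hidden chain $\{s_t\}$ starts from $s_0\sim\boldsymbol\beta$ and emits $y_t\sim\mathbf b_{s_t}$.

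The sticky HDP-HMM with parameter $\kappa>0$ draws row $i$ from $\mathrm{DP}(\alpha+\kappa,(\alpha\boldsymbol\beta+\kappa\delta_i)/(\alpha+\kappa))$ instead. Neither model is truncated in this paper.

### 2.2 HALF-WEIGHTED MATRICES AND SPECTRAL ERROR

If $\mathbf A$ has stationary distribution $\boldsymbol\pi$, its half-weighted matrix (Wu, 2014) is

$$\mathbf H=[h_{ij}]=\mathrm{diag}(\boldsymbol\pi)^{1/2}\mathbf A\,\mathrm{diag}(\boldsymbol\pi)^{-1/2}. \tag{3}$$

It is a contraction on $\ell^2$, unitarily equivalent to $\mathbf A$ on $\ell^2(\boldsymbol\pi)$. By the spectrum of the chain we mean that of $\mathbf H$. When $\mathbf H$ is compact, $\lambda_1,\lambda_2,\dots$ denote its nonzero eigenvalues, with algebraic multiplicity and in order of decreasing modulus.

Let $\lambda_1^0,\dots,\lambda_m^0$ be the eigenvalues of a true $m$-state chain, and put $\lambda_k^0=0$ for $k>m$. The *spectral error* is

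$$\Delta=\inf_{\varpi}\sup_k|\lambda_{\varpi(k)}-\lambda_k^0|, \tag{4}$$

where $\varpi$ ranges over permutations of $\mathbb N$. It penalizes both misplaced and spurious eigenvalues, and $|\lambda_{m+1}|\le\Delta\le2$.

## 3 SPECTRUM UNDER THE PRIOR

**Theorem 1.** *Under the HDP-HMM prior, almost surely $\mathbf A$ has a unique stationary distribution, $\mathbf H$ is trace class with infinitely many nonzero eigenvalues, and*

$$\lim_{k\to\infty}\frac1k\log\log\frac1{|\lambda_k|}=\frac1\gamma. \tag{5}$$

Thus only about $\gamma\log\log(1/\varepsilon)$ eigenvalues exceed a small $\varepsilon$ in modulus, whereas geometric decay would allow order $\log(1/\varepsilon)$. Any amount of stickiness destroys this sparsity.

**Theorem 2.** *Under the sticky HDP-HMM prior with any $\kappa>0$, almost surely $\mathbf A$ has a unique stationary distribution and the essential spectrum of $\mathbf H$ is $[0,1]$. The same holds under the posterior given any finite observation sequence.*

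In particular, a posterior sample of the sticky model almost surely has no spectral gap.

## 4 SPECTRUM UNDER THE POSTERIOR

### 4.1 MAIN RESULT

**Assumption 3.** *The observations $y_{0:n}$ come from a stationary $m$-state HMM with parameter $\theta_0=(\mathbf A_0,\mathbf B_0)$, where $m\ge2$ and $K\ge3$. They are analyzed with the prior (2).*

The prior does not know $m$, and $K<m$ is allowed. Lebesgue measure below refers to the set of all $m$-state parameters.

**Theorem 4.** *Suppose Assumption 3 holds.*

*(1) For Lebesgue almost every $\theta_0$, almost surely for all large $n$,*

$$\frac{(\log\log n)^{-2}}{\log n}\le\mathbb E\big[|\lambda_{m+1}|\,\big|\,y_{0:n}\big]\le\mathbb E[\Delta\mid y_{0:n}]\le\frac{(\log\log n)^2}{\log n}. \tag{6}$$

*For the remaining parts, let $\theta_0$ be drawn from an arbitrary Lebesgue density. Statements in probability refer to the joint law of $\theta_0$ and the data.*

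*(2) Both posterior means in (6), multiplied by $\log n$, are bounded away from $0$ and $\infty$ in probability.*

*(3) If $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(\log n)$, then*

$$\Pi\big(|\lambda_{m+1}|>\varepsilon_n\mid y_{0:n}\big)=\Big(\frac{2\gamma}m+o_P(1)\Big)\frac{\log(1/\varepsilon_n)}{\log n}, \tag{7}$$

*and the same holds with $\Delta$ in place of $|\lambda_{m+1}|$.*

*(4) A positive sequence $\varepsilon_n\to0$ satisfies $\Pi(\Delta>\varepsilon_n\mid y_{0:n})\to0$ in probability if and only if $\varepsilon_n=n^{-o(1)}$.*

The constant in (7) does not depend on $\alpha$, $\alpha_b$, $K$ or $\theta_0$. To halve the right-hand side at a given threshold, one must square the sample size.

### 4.2 ORIGIN OF THE LOGARITHM

The proof has the following outline. The posterior selects a core of $m$ states. The data exclude a probability of leaving the core much above $n^{-1/2}$ per step, and cannot detect short excursions at a rate much below it.

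If the other states have total $\boldsymbol\beta$-weight $R$, then all $m$ core rows leak this little with prior probability about $n^{-m\alpha R/2}$. The posterior mean of $R$ is therefore as large as $2\gamma/(m\alpha\log n)$. Some exterior state has self-transition probability above $\varepsilon$ with probability about $\alpha R\log(1/\varepsilon)$. Such a state creates an eigenvalue above $\varepsilon$, however rarely it is visited.

The main work is to rule out competing representations without any mixing assumption on the fitted chain (Lemma 10), and to show that longer cycles contribute negligibly (Lemma 8).

## 5 APPLICATION TO OBSERVED STATES

When the states themselves are observed, we can treat each true chain individually and allow a fixed threshold. Put

$$I(r)=\int_r^1\frac{(1-x)^{\alpha-1}}x\,\mathrm dx=\log\frac1r+O(1). \tag{8}$$

**Theorem 5.** *Let $s_{0:n}$ be observed from a chain on $\{1,\dots,m\}$, $m\ge2$, whose transition matrix has positive entries and distinct nonzero eigenvalues. Let $g$ be the least distance between two of $0,\lambda_1^0,\dots,\lambda_m^0$. If $\varepsilon_n\le g/16$ and $\log(1/\varepsilon_n)=o(\log n)$, then under the HDP-HMM, almost surely,*

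$$\Pi(\Delta>\varepsilon_n\mid s_{0:n})\sim\Pi\big(|\lambda_{m+1}|>\varepsilon_n\mid s_{0:n}\big)\sim\frac{\gamma I(\varepsilon_n)}{m\log n}. \tag{9}$$

Comparison with (7) shows that hiding the states doubles the probability of a small spurious eigenvalue.

**Example 6.** The reversible chain in Example 2 of (Wu, 2014) has positive entries and eigenvalues approximately $1$, $0.707$ and $0.525$. For $\alpha=\gamma=1$ and $\varepsilon=0.01$, the leading term in (9) equals $2/9$ at Wu's sample size $n=10^3$, and is still $1/9$ at $n=10^6$. These are values of the asymptotic formula, not finite-sample bounds.

## 6 CONCLUSION

The two standard infinite HMMs have different defects. The sticky model never acquires a discrete spectrum. The ordinary model has a doubly exponentially sparse one and, under Assumption 3, recovers generic finite spectra, but only at a logarithmic rate. A sparse prior spectrum is therefore not sufficient for accurate spectral estimation.

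Theorem 4 leaves out a null set of parameters. Reversible HMMs with $m\ge3$ form a null set, so for them our conclusions on the HDP-HMM posterior are limited to the observed case of Theorem 5. Binary observations, and the exact constant in (7) at a fixed threshold, also remain open.

# SUPPLEMENTARY MATERIAL

Positive constants $c,C$ may change from line to line. Let $Y\sim\mathrm{Beta}(a,b)$ with $a,b$ bounded above. The normalizing constant of its density is at most $Cab/(a+b)$, so the density is at most $C/(y(1-y))$, and

$$\sup_x\Pr(|Y-x|\le t)\le Ct^{\min(a,b,1)}. \tag{10}$$

The formula for beta moments gives

$$\mathbb EY^q\le Ca\Big(\frac1q+\frac1{a+b}\Big),\qquad 0<q\le1. \tag{11}$$

We use two facts about trace class operators (Simon, 2005). First, $|\lambda_1\cdots\lambda_k|$ is at most the product of the $k$ largest singular values. Second,

$$D(w)=\det(\mathbf I-w\mathbf H)=\prod_k(1-w\lambda_k)$$

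is the locally uniform limit of the determinants of finite sections. By diagonal similarity, we may use the sections of $\mathbf A$ instead of those of $\mathbf H$.

## A PROOFS OF THEOREMS 1 AND 2

**Stationary distribution.** By the law of large numbers, $\log\beta_j=-j/\gamma+o(j)$ almost surely. Fix such a $\boldsymbol\beta$ and numbers $0<u<1/\gamma<v$. Taking $q=1/\log(1/t)$ in (11) gives $\Pr(a_{ij}>t)\le C\beta_j\log(1/t)$ for $t\le1/e$. With (10) and the Borel–Cantelli lemma, almost surely for all large $j$,

$$\max_{i\le j^2}a_{ij}\le\exp(-e^{uj}),\qquad \min(a_{1j},a_{jj})\ge\exp(-e^{vj}),\qquad a_{j1}\ge j^{-C}. \tag{12}$$

Restrict the chain to $\{1,\dots,L\}$ by redirecting all other transitions to state 1, and let $\boldsymbol\pi^L$ be its stationary distribution. The fluxes in the two directions between $\{1,\dots,j-1\}$ and $\{j,\dots,L\}$ are equal. Hence, for large $j$,

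$$\pi_j^La_{j1}\le\max_{i<j}\sum_{k\ge j}a_{ik}\le2\exp(-e^{uj}).$$

So the $\boldsymbol\pi^L$ are tight, and a limit point $\boldsymbol\pi$ is stationary for $\mathbf A$. It is unique because $\mathbf A$ is positive. For large $j$,

$$\pi_1\exp(-e^{vj})\le\pi_j\le\exp(-e^{uj}/2). \tag{13}$$

**Upper bound on the eigenvalues.** Since $\sum_i\pi_ia_{ij}=\pi_j$, every column of $\mathbf H$ has norm at most one, and $h_{ij}^2\le\min(a_{ij},\pi_i/\pi_j)$. By (12) and (13), for large $j$,

$$\sum_ih_{ij}^2\le j^2\exp(-e^{uj})+\sum_{i>j^2}\frac{\pi_i}{\pi_j}\le\exp(-e^{uj}/2).$$

The column norms are summable, so $\mathbf H$ is trace class. Its $k$-th singular value is at most the sum of the norms of the columns $j\ge k$. As $\|\mathbf H\|\le1$, we obtain for large $k$

$$|\lambda_k|^k\le2\exp(-e^{uk}/4). \tag{14}$$

**Lower bound on the eigenvalues.** Let $d_k$ be the coefficient of $(-w)^k$ in $D$. It is the sum of all principal $k\times k$ minors of $\mathbf A$. For $i\le k$ write $a_{ii}=z_iU_i$ and $a_{i,k+1}=z_i(1-U_i)$. The variables $U_i\sim\mathrm{Beta}(\alpha\beta_i,\alpha\beta_{k+1})$ are independent of one another, of the $z_i$, and of all other entries.

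The function $d_k$ is affine in each $U_i$. The coefficient of $U_1\cdots U_k$ is $z_1\cdots z_k$, because only one principal minor contains all of the first $k$ rows. Applying (10) to one variable at a time,

$$\Pr\big(|d_k|<t^kz_1\cdots z_k\big)\le Ck\,t^{\,c\min_{i\le k+1}\beta_i}.$$

This is summable for $t=\exp(-e^{vk})$. Since $z_i\ge a_{ii}$, (12) gives $|d_k|\ge c\exp(-2ke^{vk})$ for large $k$. On the other hand, (14) implies

$$|d_k|\le\Big(\sum_{j\ge k}|\lambda_j|\Big)\prod_j(1+|\lambda_j|)\le C|\lambda_k|^{1/2}.$$

So there are infinitely many nonzero eigenvalues. Letting $u,v\to1/\gamma$ proves Theorem 1. ∎

**The sticky model.** Its rows can be written as $\chi_i\delta_i+(1-\chi_i)\mathbf a_i'$, where $\mathbf A'$ follows (2) and the $\chi_i\sim\mathrm{Beta}(\kappa,\alpha)$ are independent. This decomposition is used in (Zhou et al., 2020).

The measure $\pi_i\propto\pi_i'/(1-\chi_i)$ is stationary. It is summable by (13), because $1-\chi_i\ge i^{-C}$ for large $i$. Substitution gives

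$$h_{ij}=\chi_i1_{i=j}+\sqrt{1-\chi_i}\,h_{ij}'\sqrt{1-\chi_j}.$$

Thus $\mathbf H$ is a trace class perturbation of $\mathrm{diag}(\chi_i)$. The $\chi_i$ are dense in $[0,1]$, and compact perturbations preserve the Fredholm essential spectrum. Finally, the posterior is absolutely continuous with respect to the prior. This proves Theorem 2. ∎

## B PROOF OF THEOREM 4

### B.1 REGULAR PARAMETERS AND CORES

Put $f_t=1_{y_t\in\{1,2\}}$, $p_j=b_j(1)+b_j(2)$ and $\xi_j=b_j(1)/p_j$. Since $K\ge3$, under the prior all $p_j$ and $\xi_j$ are independent nondegenerate beta variables. Define

$$\boldsymbol\phi_t=(1,f_{t-1},\dots,f_{t-m+1})^\intercal,\qquad \boldsymbol\psi_t=(1,f_{t+1},\dots,f_{t+m-1})^\intercal.$$

For an $m$-state parameter $\theta$ with stationary law $P_\theta$, let $\mathbf U,\mathbf V$ have columns $\mathbf u_i^\theta=\mathbb E_\theta[\boldsymbol\phi_t\mid s_t=i]$ and $\mathbf v_i^\theta=\mathbb E_\theta[\boldsymbol\psi_t\mid s_t=i]$. Call $\theta$ *regular* if its entries are positive, its eigenvalues are distinct and nonzero, the $p_i^\theta$ are distinct, and $\mathbf U,\mathbf V$ are invertible.

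Apart from positivity, these conditions say that certain rational functions do not vanish. They hold if $\mathbf A^\theta$ is positive and symmetric with distinct nonzero eigenvalues, and $\mathbf p$ has distinct entries and a nonzero component along each eigenvector. Indeed, then $\mathbf U^\intercal=\mathbf V^\intercal=(\mathbf 1,\mathbf A^\theta\mathbf p,\dots,(\mathbf A^\theta)^{m-1}\mathbf p)$, which is invertible by the Vandermonde formula. So regular parameters form an open set of full measure.

By relabeling and countable covering, it suffices to treat $\theta_0$ in a closed ball $\mathcal K_0$ inside the interior of a closed ball $\mathcal K$ of regular parameters with $p_1^\theta<\dots<p_m^\theta$. Choose $r_0>0$ such that, on $\mathcal K$, all emission probabilities are at least $16r_0$ and the numbers $0,\lambda_1^\theta,\dots,\lambda_m^\theta$ are at least $4r_0$ apart. Fix $0<\eta<1/20$, and take $n$ large.

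For an ordered $m$-tuple $S$ of distinct states, define

$$\ell_i=\sum_{j\notin S}a_{ij}\quad(i\in S),\qquad R=\sum_{j\notin S}\beta_j,\qquad \mathbf z=\frac{(\beta_i)_{i\in S}}{1-R}.$$

Let $\theta_S$ be the $m$-state HMM with transitions $a_{ij}/(1-\ell_i)$ and emissions $\mathbf b_i$, for $i,j\in S$. We call the array $(a_{ij})_{i\ge1,\,j\notin S}$ the *exterior*. For $\sigma\ge1/4$, let $E_\sigma$ be the event that some $S$, the *core*, satisfies

$$\theta_S\in\mathcal K,\qquad \max_{i\in S}\ell_i\le n^{-\sigma},\qquad R\le(\log n)^{-1/2}. \tag{15}$$

The core is unique. By the last condition two cores share a state. The row of that state determines the set $S$, and the $p_i$ determine its order.

**Lemma 7.** *For a constant $c_{\mathcal K}>0$, we have $\Pi(E_\sigma)\sim c_{\mathcal K}(\sigma\log n)^{-\gamma}$. Moreover:*

*(1) The probability that some $S$ satisfies the first two conditions in (15) but not the third is $O(e^{-c\sqrt{\log n}})$.*

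*(2) Given $E_\sigma$, the variable $R\log n$ converges, with all moments, to the gamma law of shape $\gamma$ and rate $m\alpha\sigma$.*

*(3) Given $E_\sigma$ and $R$, the pair $(\mathbf z,\theta_S)$ is independent of the exterior. Its density $\bar g_R$ satisfies $\bar g_R\asymp\prod_iz_i^{m-1}$ and converges in $L^1$ to a density $\bar g_0$ as $R\to0$.*

*Proof.* Summed over $S$, the weights $(\beta_i)_{i\in S}$ have intensity $\gamma^mR^{\gamma-1}\prod_i\beta_i^{-1}$ (Watterson, 1976). The remaining weights are, up to order, $R$ times an independent $\mathrm{GEM}(\gamma)$ sequence. Both facts follow from the Mecke formula for the gamma process. Hence $(R,\mathbf z,\theta_S)$ has intensity $\gamma^mR^{\gamma-1}g_R(\mathbf z,\theta)$, where

$$g_R(\mathbf z,\theta)=\frac1{1-R}\prod_{i=1}^m\frac{\mathrm{Dir}(\mathbf a_i^\theta\mid\alpha(1-R)\mathbf z)\,\mathrm{Dir}(\mathbf b_i^\theta\mid\alpha_b,\dots,\alpha_b)}{z_i}.$$

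Since $1/\Gamma(x)\asymp x$ for bounded $x>0$, on $\mathcal K$ we have $g_R\asymp(1-R)^{m(m-1)-1}\prod_iz_i^{m-1}$.

Given $\boldsymbol\beta$, the exterior is independent of $\theta_S$ by neutrality of the Dirichlet distribution, and its law does not involve $\mathbf z$. The leaks $\ell_i$ are independent $\mathrm{Beta}(\alpha R,\alpha(1-R))$ variables. They are all at most $n^{-\sigma}$ with probability at most $Cn^{-m\alpha\sigma R}$. This probability is $(1+o(1))n^{-m\alpha\sigma R}$ uniformly for $R\le(\log n)^{-1/2}$. Integration over $R$ and dominated convergence give all the claims. ∎

Let $Q$ be the law of the observation sequence of an $m$-state HMM whose initial distribution and parameter are drawn from $\bar g_0$. By Lemma 7(3),

$$Q\ge c\int_{\mathcal K}P_\theta\,\mathrm d\theta. \tag{16}$$

### B.2 EIGENVALUES AND SELF-TRANSITIONS

Let $\varepsilon=\varepsilon_n\le r_0/4$ satisfy $\log(1/\varepsilon)=o(\log n)$, and put $\varepsilon'=\varepsilon^{m+3}/\log n$. On $E_\sigma$, let $X=\max_{j\notin S}a_{jj}$. For a simple directed cycle $\mathcal C$, let $a(\mathcal C)$ be the product of its transition probabilities. Let $G$ be the event that

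$$\sum_{\mathcal C}\frac{a(\mathcal C)}{(\varepsilon')^{|\mathcal C|}}\le2,\qquad \sum_{k\ge1}\sum_{j_1,\dots,j_k}\frac{a_{ij_1}a_{j_1j_2}\cdots a_{j_{k-1}j_k}}{(\varepsilon')^{k-1}}\le n^\eta\ell_i\quad(i\in S). \tag{17}$$

The first sum is over cycles outside $S$, omitting the largest loop. In the second, the $j$'s are distinct states outside $S$.

**Lemma 8.** *(1) We have $\Pi(G^c\mid E_\sigma)\le C_\eta(\log(1/\varepsilon')/\log n)^2$ and $\mathbb E[X\mid E_\sigma]\le C/\log n$. For any sequence $r\in[\varepsilon/2,r_0]$,*

$$\Pi(X>r\mid E_\sigma)\sim\frac{\gamma I(r)}{m\sigma\log n}.$$

*(2) On $E_\sigma\cap G$, the following hold for large $n$ and all $r\in[\varepsilon/2,r_0]$. If $X\le(1-\eta)r$, the spectral error relative to $\theta_S$ is at most $r$. If $X\ge(1+\eta)r$, then $|\lambda_{m+1}|>r$.*

*Proof.* (1) Condition on $\boldsymbol\beta$, $S$, $\theta_S$ and the leaks. The rows outside $S$ and the ratios $a_{ij}/\ell_i$, for $i\in S$ and $j\notin S$, keep their prior laws. Put $q=1/\log(1/\varepsilon')$. For $j,k\notin S$, (11) gives

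$$\mathbb E(a_{jk}/\varepsilon')^q\le C\beta_k/q,\qquad \mathbb E(a_{ij}/\ell_i)^q\le C\beta_j(1/q+1/R).$$

Write $\tau=CR/q$, and suppose first that $\tau\le1/2$. Entries along a simple path or cycle come from different rows and are independent. We combine this with Markov's inequality and the subadditivity of $x\mapsto x^q$.

- Cycles of length at least two contribute more than 1 to the first sum in (17) with probability at most $\sum_{k\ge2}\tau^k$.
- If the loops other than the largest contribute more than 1, then $\sum_{j\ne k}a_{jj}a_{kk}/(\varepsilon')^2>1$, with $j,k\notin S$. This has probability at most $\tau^2$.
- The second sum in (17), divided by $\ell_i$, has bounded $q$-th moment. It exceeds $n^\eta$ with probability at most $Cn^{-\eta q}\le C_\eta(q\log n)^{-2}$.

So $G$ fails with conditional probability at most $C\tau^2+C_\eta(q\log n)^{-2}$. This bound is trivial when $\tau>1/2$. Lemma 7(2) gives the first claim, and $\mathbb E\sum_{j\notin S}a_{jj}=R$ gives the second.

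The beta density shows that $\Pr(a_{jj}>r)\le C\beta_jI(r)$. It also shows that $\Pr(a_{jj}>r)\sim\alpha\beta_jI(r)$, uniformly in $j\notin S$, when $R\log(1/r)\to0$. Independence of the loops and Lemma 7(2) give the third claim.

(2) Expand the determinant of a finite section as the sum of $\prod(-w^{|\mathcal C|}a(\mathcal C))$ over collections of disjoint cycles. Let $|w|\le2/\varepsilon$. Collections using only cycles in $S$ and the largest exterior loop sum to $\det(\mathbf I-w\mathbf A_{SS})(1-wX)$. The absolute values of their terms sum to at most $(1+|w|)^{m+1}$.

By (17), the other exterior cycles have total absolute weight at most $4\varepsilon'/\varepsilon$. A cycle meeting both $S$ and its complement consists of at most $m$ core states and between one and $m$ excursions. Bound its transitions into core states by one. By (17), such cycles have total absolute weight at most $C\varepsilon^{-2m}n^{\eta-1/4}\le n^{-1/6}$.

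The remaining collections therefore contribute at most

$$(3/\varepsilon)^{m+1}\big(\exp(4\varepsilon'/\varepsilon+n^{-1/6})-1\big)=o(\varepsilon).$$

Normalizing the rows of $\mathbf A_{SS}$ causes a further error $O(n^{-1/4}\varepsilon^{-m-1})=o(\varepsilon)$. Thus, uniformly for $|\lambda|\ge\varepsilon/2$,

$$D(1/\lambda)=\Big(1-\frac X\lambda\Big)\prod_{i=1}^m\Big(1-\frac{\lambda_i^{\theta_S}}\lambda\Big)+o(\varepsilon). \tag{18}$$

In both cases of the lemma, the main term has modulus at least $\eta$ on $|\lambda|=r$. Rouché's theorem in the variable $w$ gives exactly $m$, respectively $m+1$, eigenvalues of modulus greater than $r$. In the first case the main term also has modulus at least $cr$ on each circle $|\lambda-\lambda_i^{\theta_S}|=r$. Each of these circles therefore encloses one eigenvalue. ∎

### B.3 SMALL LEAKS ARE INVISIBLE

**Lemma 9.** *Uniformly on $E_{1/2+4\eta}\cap G\cap\{X\le r_0\}$, the laws of $y_{0:n}$ under $(\boldsymbol\beta,\mathbf A,\mathbf B)$ and under $(\mathbf z,\theta_S)$ are at total variation distance $o(1)$.*

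*Proof.* Let $\mu_i(k)$ be the probability that the chain started at $i\in S$ spends its next $k$ steps outside $S$, and put $\rho=1/(8r_0)$.

An exterior walk with $k$ vertices is determined by its chronological loop erasure, the ordered list of erased cycles, and the times at which these cycles close. There are at most $2^k$ choices of times. By (17), the sum of $(2\rho)^{|\mathcal C|}a(\mathcal C)$ over all exterior cycles is at most $2\rho X+4\rho\varepsilon'\le1/2$. Summing over erasures and lists gives

$$\sum_{k\ge1}\rho^k\mu_i(k)\le4\rho n^\eta\ell_i\le\zeta:=4\rho n^{-1/2-3\eta}. \tag{19}$$

At a cost $R$ in total variation, let both models start from $\mathbf z$, and condition on $(s_0,y_0)$. Independently mark each later visit to the first core state with probability $1/2$. Cut the observation sequence after each mark. In either model the resulting blocks are independent, and the first $n$ blocks determine $y_{1:n}$.

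Let $P$ and $P'$ be the laws of a block $\omega$ in the finite and the infinite model, from the same starting state. Write $P'=P_0'+P_1'+P_2'$, according to whether the block contains zero, one, or at least two excursions. Each step from $S$ ends the block with probability at least $c$, and starts an excursion with probability at most $\zeta$. Hence $|\omega|$ has an exponential tail under $P$, the mass of $P_2'$ is at most $C\zeta^2$, and

$$(1-\zeta|\omega|)P(\omega)\le P_0'(\omega)\le P(\omega).$$

Consider a single excursion with given position, length $k$, departure state $i$ and return state $i'$. Its total weight is at most $\mu_i(k)$. In the finite model, the unmarked stretches from $i$ to $i'$ that emit the same $k$ symbols have total weight at least $c(8r_0)^k=c\rho^{-k}$. The rest of the path has at least as much weight in the finite model as in the infinite one. Summing and using (19), we get $P_1'(\omega)\le C\zeta|\omega|P(\omega)$. Therefore

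$$\sum_\omega\big(\sqrt{P'}-\sqrt P\big)^2\le2\sum_\omega\frac{(P_0'+P_1'-P)^2}P+2\sum_\omega P_2'\le C\zeta^2.$$

Squared Hellinger distance is subadditive over products. The total variation distance is thus at most $R+C\sqrt n\,\zeta=o(1)$. ∎

### B.4 THE DATA FORCE A CORE

Put $e_n=n^{-1/2}\log n$ and $\delta=n^{-\eta}$. Let $\langle\cdot\rangle$ denote the average over $m\le t\le n-m$. Say that $y_{0:n}$ *fits* $\theta$ if

$$\big|\langle1_{y_{t-m+1:t+m}=\omega}\rangle-P_\theta(\omega)\big|\le e_n\quad\text{for every word }\omega\text{ of length }2m.$$

By Hoeffding's inequality for Markov chains (Glynn and Ormoneit, 2002), data from $P_{\theta_0}$ fail to fit $\theta_0$ with probability at most $Ce^{-c\log^2n}$. So they almost surely fit $\theta_0$ for all large $n$.

Let $\mathbb P$ be the joint law of parameters, states and observations under (2). The next proof uses commutation relations in the style of (Strassen, 1983), which also underlie spectral learning of HMMs (Anandkumar et al., 2012). The additional step is to use the randomness of the $\xi_j$ to force each hidden state to satisfy these relations separately.

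**Lemma 10.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E)=O(e^{-c\sqrt{\log n}})$ outside which the following holds. If $y_{0:n}$ fits any $\theta\in\mathcal K_0$, then $E_{1/2-4\eta}$ occurs and $\|\theta_S-\theta\|\le C\delta$.*

*Proof.* Let $\nu_j=\langle1_{s_t=j}\rangle$, and let $\mathbf u_j$ be the average of $\boldsymbol\phi_t$ over these visits to $j$, or zero if there are none. Put $\mathbf v_j=\mathbb E[\boldsymbol\psi_t\mid s_t=j,\mathbf A,\mathbf B]$ and $\mathbf v_j'=\sum_la_{jl}\mathbf v_l$.

*Step 1: the exceptional event.* Each of the following properties fails with probability $O(n^{-c})$.

(a) With $J=\lceil\log^2n\rceil$, all visited states are at most $J$. For $j\le J$, we have $\sum_{l>J}a_{jl}\le n^{-2}$ and $p_j\ge\delta$.

Indeed, the expected mass beyond $J$ of $\boldsymbol\beta$, and of each row, is $(\gamma/(1+\gamma))^J$. Given the row bounds, a chain started in $\{1,\dots,J\}$ leaves this set with probability at most $1/n$. The bound on $p_j$ follows from (10).

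(b) For all symbols $k$ and all $j,l\le J$,

$$\langle1_{y_t=k}\boldsymbol\phi_t\boldsymbol\psi_t^\intercal\rangle=\sum_ib_i(k)\nu_i\mathbf u_i\mathbf v_i^\intercal+O(e_n),\qquad \langle1_{s_t=j,\,s_{t+1}=l}\rangle=\nu_ja_{jl}+O(e_n). \tag{20}$$

To see this, subtract from each summand its conditional mean given the parameters, $s_{0:t}$ and $y_{0:t-1}$. Along each residue class of $t$ modulo $m+1$, the results are bounded martingale differences. Azuma's inequality applies, with no mixing assumption.

(c) Put $\mathbf M_0=\langle\boldsymbol\phi_t\boldsymbol\psi_t^\intercal\rangle$, $\mathbf M_1=\langle f_t\boldsymbol\phi_t\boldsymbol\psi_t^\intercal\rangle$ and

$$\mathcal L(\mathbf Y)=\mathbf Y\mathbf M_0^{-1}\mathbf M_1-\mathbf M_1\mathbf M_0^{-1}\mathbf Y,$$

with $\mathcal L=0$ if $\mathbf M_0$ is singular. For $\mathbf Y_j=p_j\nu_j\mathbf u_j\mathbf v_j^\intercal$,

$$\max_j\|\mathcal L(\mathbf Y_j)\|\le\delta^{-1}\Big\|\sum_j\xi_j\mathcal L(\mathbf Y_j)\Big\|. \tag{21}$$

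The matrices $\mathcal L(\mathbf Y_j)$ are functions of $(\mathbf A,\mathbf p,s_{0:n},f_{0:n})$, and this collection is independent of $\boldsymbol\xi$. Condition on it, and on all $\xi_j$ except the one at a maximizing index. Failure of (21) confines that variable to an interval of length $2\delta$, so (10) applies.

We also require (b) and (c) with $(\boldsymbol\psi_{t+1},\mathbf v_j')$ in place of $(\boldsymbol\psi_t,\mathbf v_j)$.

(d) For distinct $j,k\le J$,

$$\Big|\sum_l(a_{jl}-a_{kl})p_l\Big|\ge\delta^{1/2}\max_l|a_{jl}-a_{kl}|.$$

Moreover, if $l\le J$ and $\delta^{1/8}\le a_{jl}\le1-\delta^{1/8}$, then $|a_{jl}-a_{kl}|>\delta^{1/4}$.

The first assertion follows as in (c), using the $p_l$. For the second, condition on $\boldsymbol\beta$ and row $j$. The bound on the beta density gives failure probability at most $C\delta^{1/8}$ for each triple $(j,k,l)$.

Let $\mathcal E$ be the union of these failures and the event in Lemma 7(1) for $\sigma=1/2-4\eta$. It does not depend on $\theta$. Work outside $\mathcal E$, and suppose the data fit $\theta\in\mathcal K_0$.

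*Step 2: each frequently visited state resembles a true state.* Under $P_\theta$, the means of $\boldsymbol\phi_t\boldsymbol\psi_t^\intercal$, $f_t\boldsymbol\phi_t\boldsymbol\psi_t^\intercal$ and $1_{y_t=1}\boldsymbol\phi_t\boldsymbol\psi_t^\intercal$ have the form $\mathbf U\mathbf D\mathbf V^\intercal$. The diagonal matrix $\mathbf D$ has entries $\pi_i^\theta$, $\pi_i^\theta p_i^\theta$ and $\pi_i^\theta b_i^\theta(1)$, respectively. Hence $\mathcal L=\mathcal L_\theta+O(e_n)$, where

$$\mathcal L_\theta(\mathbf U\mathbf Y\mathbf V^\intercal)=\mathbf U\big(\mathbf Y\,\mathrm{diag}(\mathbf p^\theta)-\mathrm{diag}(\mathbf p^\theta)\mathbf Y\big)\mathbf V^\intercal.$$

This map vanishes when $\mathbf Y$ is diagonal. By (20) with $k=1$, the right side of (21) is therefore $O(e_n/\delta)$.

Call $j$ *heavy* if $\nu_j\ge e_n\delta^{-3}$. Since $p_j\ge\delta$, a heavy state satisfies $\mathcal L_\theta(\mathbf u_j\mathbf v_j^\intercal)=O(\delta)$. Write $\mathbf u_j=\mathbf U\mathbf x$ and $\mathbf v_j=\mathbf V\mathbf x'$. Both coordinate vectors sum to one, because the first rows of $\mathbf U$ and $\mathbf V$ consist of ones. Since the $p_i^\theta$ are distinct, $x_ix_k'=O(\delta)$ for $i\ne k$.

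Choose an index $\iota(j)$ with $|x_{\iota(j)}|\ge1/m$. It follows first for $\mathbf x'$, and then for $\mathbf x$, that the vector is within $O(\delta)$ of the corresponding unit vector. Repeat the argument with $\boldsymbol\psi_{t+1}$, for which $\mathbf V$ becomes the invertible matrix $\mathbf V(\mathbf A^\theta)^\intercal$. The index is the same, because $\mathbf u_j$ determines it. Thus

$$\mathbf u_j=\mathbf u^\theta_{\iota(j)}+O(\delta),\qquad \mathbf v_j=\mathbf v^\theta_{\iota(j)}+O(\delta),\qquad \sum_la_{jl}\mathbf v_l=\sum_ia^\theta_{\iota(j)i}\mathbf v_i^\theta+O(\delta). \tag{22}$$

*Step 3: no true state is duplicated.* Suppose two heavy states $j\ne k$ have $\iota(j)=\iota(k)$. The second coordinate of $\mathbf v_j$ is $\sum_la_{jl}p_l$, so (22) and (d) give $\max_l|a_{jl}-a_{kl}|=O(\delta^{1/2})$.

By (a), some $l\le J$ has $a_{jl}\ge1/(2J)>\delta^{1/8}$. By (d), both $a_{jl}$ and $a_{kl}$ are then $1-o(1)$. From (20), $\nu_l\ge(2-o(1))e_n\delta^{-3}$, so $l$ is heavy. Now (22) gives

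$$\mathbf v^\theta_{\iota(l)}=\sum_ia^\theta_{\iota(j)i}\mathbf v_i^\theta+o(1).$$

This is impossible, because $\mathbf V$ is uniformly invertible, the entries of $\mathbf A^\theta$ are bounded below, and $m\ge2$.

*Step 4: identification of the core.* Let $S$ be the set of heavy states. The other states have total frequency at most $Je_n\delta^{-3}=o(\delta)$. We have

$$\sum_j\nu_j\mathbf u_j=\langle\boldsymbol\phi_t\rangle=\mathbf U\boldsymbol\pi^\theta+O(e_n).$$

Hence $\iota$ is a bijection from $S$ to $\{1,\dots,m\}$, and $\nu_j=\pi^\theta_{\iota(j)}+O(\delta)$. Order $S$ by $\iota$.

Summing the second part of (20) over $l\notin S$, $l\le J$, and using (a), gives $\ell_j\le CJe_n\delta^{-3}\le n^{-1/2+4\eta}$ for $j\in S$. The last relation in (22) then identifies the transitions within $S$ up to $O(\delta)$. The first column of the first relation in (20) does the same for the emissions. So $\|\theta_S-\theta\|\le C\delta$, and $\theta_S\in\mathcal K$. The condition on $R$ holds by the definition of $\mathcal E$. ∎

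### B.5 COMPLETION OF THE PROOF

We average over the true parameter, in the spirit of (Doob, 1949). Doob's theorem itself does not apply, since finite HMMs have prior probability zero. For a nonnegative variable or an event $F$ in the joint model, put

$$\Lambda_n(F)(y)=\frac{\mathbb E_{\mathbb P}[F\,1_{y_{0:n}=y}]}{Q(y_{0:n}=y)}.$$

The posterior mean of $F$ is $\Lambda_n(F)/\Lambda_n(1)$. For fixed $F$, the sequence $\Lambda_n(F)$ is a nonnegative $Q$-martingale with mean $\mathbb E_{\mathbb P}F$. Write $E^\pm=E_{1/2\pm4\eta}$.

**Parts (1) and (2).** Form all events at sample size $N$, with $\varepsilon=1/\log N$, and set

$$W=2\cdot1_{\mathcal E}+1_{E^-}\big(2\cdot1_{G^c}+C(X+\varepsilon)\big),\qquad W'=1_{\mathcal E\cup E^-}.$$

If $y_{0:N}$ fits $\theta_0$, then $W'=1$ by Lemma 10, and also $\Delta\le W$. For the latter, when $X\le r_0/2$ apply Lemma 8(2) with $r=\max(2X,\varepsilon)$, and note that the simple eigenvalues of $\theta_S$ and $\theta_0$ differ by $O(\delta)$. When $X>r_0/2$, use $\Delta\le2$. Lemmas 7, 8 and 10 give

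$$\mathbb E_{\mathbb P}W\le C(\log N)^{-\gamma-1},\qquad \mathbb E_{\mathbb P}W'\le C(\log N)^{-\gamma}. \tag{23}$$

Next let $F\subset E_2$ be determined, within $E_2$, by $R$ and the exterior. For $n\le N^2$, a hidden path within the core has at least $(1-R)(1-N^{-2})^n\ge c$ times its weight under $(\mathbf z,\theta_S)$. By Lemma 7(3), $\Lambda_n(F)\ge c\,\Pi(F)$ for every observation sequence.

Apply this to $E_2$ and to $E_2\cap G\cap\{X>r_0\}$. On the second event $|\lambda_{m+1}|>r_0/2$. Lemmas 7 and 8 give

$$\Lambda_n(1)\ge c(\log N)^{-\gamma},\qquad \Lambda_n(|\lambda_{m+1}|)\ge c(\log N)^{-\gamma-1}. \tag{24}$$

Take $N=2^{2^k}$. By the maximal inequality for nonnegative martingales and the Borel–Cantelli lemma, $Q$-almost surely for large $k$, the variables $\sup_n\Lambda_n(W)$ and $\sup_n\Lambda_n(W')$ are at most $k^{3/2}$ times the bounds in (23). By (16), the same holds $P_{\theta_0}$-almost surely for almost every $\theta_0\in\mathcal K_0$. For $N\le n\le N^2$ we have $\log n\asymp\log N$ and $k\asymp\log\log n$. Together with (24), this proves (6).

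For part (2), take $N=n$ and use Markov's inequality. Bounds in $Q$-probability transfer by (16) when the density of $\theta_0$ is bounded on $\mathcal K_0$. A general density is handled by truncation.

**Part (3).** Form all events at sample size $n$, with $\varepsilon=\varepsilon_n$. Put $Z=\Pi(E_{1/2})$, $h=\log(1/\varepsilon)/\log n$, and

$$\begin{aligned}
F_0&=E^+\cap G\cap\{X\le r_0\},\\
F_1&=F_0\cap\{X>(1+\eta)\varepsilon\},\\
F_2&=E^-\cap\big(G^c\cup\{X>(1-\eta)^2\varepsilon\}\big).
\end{aligned}$$

Then $F_0\subset E^-$ and $F_1\subset F_2$. Suppose the data fit $\theta_0$. Apply Lemma 10, and Lemma 8(2) with $r=\varepsilon$ and $r=(1-\eta)\varepsilon$. Since $\delta=o(\varepsilon)$,

$$\begin{gathered}
\Lambda_n(F_0)\le\Lambda_n(1)\le\Lambda_n(E^-)+\Lambda_n(\mathcal E),\\
\Lambda_n(F_1)\le\Lambda_n(|\lambda_{m+1}|>\varepsilon)\le\Lambda_n(\Delta>\varepsilon)\le\Lambda_n(F_2)+\Lambda_n(\mathcal E).
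\end{gathered} \tag{25}$$

We have $\mathbb P(\mathcal E)=o(Zh)$ and $(\log(1/\varepsilon')/\log n)^2=o(h)$. By Lemma 7, Lemma 8(1) and (8),

$$\frac{\Pi(F_0)}Z,\ \frac{\Pi(E^-)}Z=1+O(\eta)+o(1),\qquad \frac{\Pi(F_1)}{Zh},\ \frac{\Pi(F_2)}{Zh}=\frac{2\gamma}m+O(\eta)+o(1).$$

The constants in $O(\eta)$ do not depend on $\eta$.

Lemma 9 and Lemma 7(3) imply

$$\mathbb E_Q|\Lambda_n(F_i)-\Pi(F_i)|=o(\Pi(F_i)),\qquad i=0,1.$$

This determines the lower ends of both lines of (25) in $Q$-probability. The gaps between the upper and lower ends are nonnegative, with $Q$-means $(O(\eta)+o(1))Z$ and $(O(\eta)+o(1))Zh$. Apply Markov's inequality, divide the second line by the first, and transfer by (16). Letting $n\to\infty$ and then $\eta\to0$ proves (7) and its version for $\Delta$.

**Part (4).** Sufficiency follows from part (3). Conversely, suppose that $\varepsilon_n\le n^{-c}$ along a subsequence on which $\Pi(\Delta>\varepsilon_n\mid y_{0:n})\to0$ in probability. Choose $t_n\to0$ so slowly that $t_n\log n\to\infty$ and this posterior probability is $o_P(t_n)$ along the subsequence. Part (3) with the larger threshold $n^{-t_n}$ gives a contradiction. ∎

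## C PROOF OF THEOREM 5

Take $S=(1,\dots,m)$ and $r_0=g/4$. The transition counts satisfy $N_{ij}/n\to\pi_i^0a_{ij}^0>0$ almost surely. The prior density of $(\beta_1,\dots,\beta_m)$ is

$$\gamma^mR^{\gamma-1}\prod_{i=2}^m(1-\beta_1-\dots-\beta_{i-1})^{-1}\le\gamma^mR^{\gamma-1}\prod_{i\le m}\beta_i^{-1}.$$

Integrating out the rows gives a likelihood proportional to

$$\beta_{s_0}\prod_{i,j\le m}\frac{\Gamma(\alpha\beta_j+N_{ij})}{\Gamma(\alpha\beta_j)\Gamma(N_{ij})}=(1+o(1))\,n^{m\alpha(1-R)}\beta_{s_0}\prod_{i,j\le m}\frac{(\pi_i^0a_{ij}^0)^{\alpha\beta_j}}{\Gamma(\alpha\beta_j)},$$

uniformly in $\boldsymbol\beta$. The posterior density of $R$ is therefore proportional to $(1+o(1))R^{\gamma-1}n^{-m\alpha R}$ times a bounded function with a positive limit at $R=0$. Hence $R\log n$ converges, with all moments, to the gamma law of shape $\gamma$ and rate $m\alpha$. Also $R\le(\log n)^{-1/2}$ outside posterior probability $O(e^{-c\sqrt{\log n}})$.

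Given $\boldsymbol\beta$, row $i\in S$ has a Dirichlet posterior with parameters $\alpha\beta_j+N_{ij}$. Almost surely the empirical transition frequencies are within $O(e_n)$ of $\mathbf A_0$. By the inequalities of Chebyshev and Markov, outside posterior probability $O(n^{-c})$ these rows are within $n^{-\eta}$ of those of $\mathbf A_0$ and have leaks at most $n^{-1/2}$.

The ratios $a_{ij}/\ell_i$, $j\notin S$, and the rows outside $S$ keep their prior laws given $\boldsymbol\beta$. The proof of Lemma 8 does not involve emissions, so it applies with $\sigma=1$ in part (1). Both probabilities in (9) thus lie between

$$(1-o(1))\frac{\gamma I((1+\eta)\varepsilon_n)}{m\log n}\qquad\text{and}\qquad(1+o(1))\frac{\gamma I((1-\eta)^2\varepsilon_n)}{m\log n}.$$

Both values of $I$ are $(1+O(\eta))I(\varepsilon_n)$. Letting $\eta\to0$ completes the proof. ∎
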